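# An Elementary Proof of the Annealed Quantum Coding Transition under Boundary Dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the coding transition found by Lovas, Agrawal and Vijay in a Haar-random brickwork circuit with depolarizing noise on one boundary qudit. As in their analysis, the diagnostic is the annealed mutual information, defined through a ratio of averaged purities. For a chain of length $L\ge 2T$ evolved for $T$ timesteps, we express it through one sum of binomial coefficients. A first-order relation for this sum gives the threshold, the surviving information and the critical scaling function, for every qudit dimension $q$. The result confirms the transition and the exponent $\nu=2$. It also corrects two values in the original preprint: the threshold is $p_c=1-\sqrt{2/(q^2+1)}$, and the order-parameter exponent is $\beta=1$. For the same annealed quantity, we deduce protection by logarithmic-depth pre-scrambling, the first-order transition at times proportional to $L$, and the two thresholds at finite code rate after sufficiently deep pre-scrambling.

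## I. Introduction

Chaotic unitary dynamics hides quantum information from local probes, and can therefore act as the encoder of a quantum code [1]. Such a code survives infrequent measurements [2], whereas depolarizing noise throughout the bulk thermalizes the system in a time independent of its size [3]. Noise confined to a boundary is an intermediate case, because information may escape into the bulk before it is destroyed.

Lovas, Agrawal and Vijay [4] found that this competition produces a phase transition. Using the domain-wall description of averaged purities [5], they related the annealed mutual information to the pinning of a directed path. They split the path into excursions, counted these, resummed them by a Laplace transform and compared the singularities of the result. The critical behavior of the mutual information was then inferred from scaling arguments. Later work has revisited boundary noise at large $q$ [6], and perturbatively in a noise strength that vanishes with the circuit depth [7].

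Pinning itself is a classical subject [8]. Rigorous treatments use renewal theory [9,10] or the kernel method [11]. Closest to our approach are the constant-term formulas of Brak, Essam and Owczarek for a walk near an attractive wall, from which scaling functions were also derived [12,13]. The tridiagonal matrix that appears below is also known from the open asymmetric exclusion process [14]. We borrow the idea of writing the solution as a single coefficient of a rational function, but use no theorem from these works.

### A. Summary of Results

Our main result, Theorem 1, is the annealed coding transition of Ref. [4] (its Sec. III A and Appendix A), for all $q\ge2$ and all noise strengths, in a chain with $L\ge2T$. The simplification comes from trading the noise strength $p$ for

$$r=(q^2+1)(1-p)^2-1 .$$

In this variable the boundary condition on the domain wall factorizes. The suitably normalized tail weights $g_n$ of the wall then satisfy

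$$g_n-r\,g_{n+1}\longrightarrow \frac{1}{1-q^{-2}}\qquad(T\to\infty).$$

For $r>1$ the weights diverge, so their successive ratios tend to $r$ and the wall is pinned. For $r<1$ they share a finite limit, so the wall escapes. Near $r=1$, one Riemann sum gives the scaling function. No excursion counting, complex analysis or scaling hypothesis is needed.

Two qualifications apply. First, two values printed in Ref. [4], $\beta=1/2$ and $p_c=1-O(q^{-2})$, are incorrect for this model. We prove the theorem with the corrected values and locate the discrepancies in Sec. III B. Second, all our results concern the annealed quantity. The averaged von Neumann mutual information, studied numerically and conjecturally in Ref. [4], is not treated.

Section II derives the domain-wall rules, and Sec. III states the main theorem. **Its complete proof consists of Sec. II and Appendix A.** Sections III C, IV and V apply it to pre-scrambling, late times and finite code rate, and are not needed for that proof. We conclude in Sec. VI.

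## II. Dissipation and Domain Walls in a Random Circuit

### A. Averaging the Gates and the Noise

The system $A$ consists of qudits $1,\dots,L$ of dimension $q\ge2$. One timestep applies independent Haar-random gates to the pairs $(1,2),(3,4),\dots$, then to the pairs $(2,3),(4,5),\dots$, and then applies

$$\Phi(\rho)=(1-p)\rho+p\,\mathrm{Tr}(\rho)\,\mathbb 1/q,\qquad 0\le p\le1,$$

to qudit 1. The opposite order of the layers is covered in Appendix C. We write

$$a=\frac{q}{q^2+1},\qquad \epsilon=q^{-2},\qquad s=(1-p)^2,\qquad r=(q^2+1)s-1\in[-1,q^2]. \tag{1}$$

On two copies of the chain, let $W_x$ swap the qudits $x+1,\dots,L$ between the copies. Its expectation value is the purity of those qudits, and we call $x$ the position of the domain wall. In the Heisenberg picture, the averaged gate on $(x,x+1)$ and the noise act respectively as [4,5]

$$W_x\mapsto a\,(W_{x-1}+W_{x+1}),\qquad\qquad W_0\mapsto sW_0+\frac{1-s}{q}W_1 . \tag{2}$$

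Each leaves all other $W_y$ unchanged.

To check the first rule, let $S$ be the swap of one qudit. By Schur–Weyl duality, the Haar average of $\mathbb 1\otimes S$ has the form $\alpha\,\mathbb 1\otimes\mathbb 1+\alpha' S\otimes S$. Taking traces against these two operators gives $q^3=\alpha q^4+\alpha'q^2=\alpha q^2+\alpha'q^4$, so $\alpha=\alpha'=a$. The second rule holds because the partial trace of $S$ over either copy is the identity.

We have $s=a^2(1+r)(1+\epsilon)$ and $(1-s)a/q=a^2(1-r\epsilon)$. Away from the right end, a full timestep therefore acts as

$$
\begin{aligned}
W_0&\mapsto a^2\big[(2+r+\epsilon)W_0+(1-r\epsilon)W_2\big],\\
W_{2n}&\mapsto a^2\big[W_{2n-2}+2W_{2n}+W_{2n+2}\big]\qquad(n\ge1).
\end{aligned}\tag{3}
$$

Let $T$ iterations of Eq. (3) send $W_0$ to $\sum_{n\ge0}z_nW_{2n}$, and put $Z=\sum_nz_n$. The weights $z_n$ are nonnegative. They describe the finite chain exactly when $L\ge2T$.

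### B. The Annealed Mutual Information

Initially, qudit $x_0$ is maximally entangled with a reference qudit $R$, and the other qudits are in a pure product state. With $\langle\cdot\rangle$ denoting the Haar average, the annealed mutual information is

$$I=\log_q\frac{\langle\mathrm{Tr}\rho_{A\cup R}^2\rangle}{\langle\mathrm{Tr}\rho_A^2\rangle\,\mathrm{Tr}\rho_R^2}. \tag{4}$$

This is the quantity evaluated in Eqs. (11)–(13) of Ref. [4], although Eq. (9) there introduces it with the average outside the ratio.

In the initial state, $W_x$ has expectation $1/q$ for $x<x_0$ and $1$ for $x\ge x_0$. Swapping $R$ as well interchanges these two values. Let $P$ be the fraction of the total weight carried by walls at $x\ge x_0$. Since $\mathrm{Tr}\rho_R^2=1/q$,

$$I=\mathcal I(P)\equiv\log_q\frac{q^2-q(q-1)P}{1+(q-1)P}. \tag{5}$$

The smooth function $\mathcal I$ decreases strictly from $\mathcal I(0)=2$ to $\mathcal I(1)=0$, and $\mathcal I'(1)=-(q^2-1)/(q\ln q)$. For $L\ge2T$ we have $P=Z^{-1}\sum_{n\ge m}z_n$, where $m=\lceil x_0/2\rceil$.

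## III. The Coding Transition

### A. Threshold and Critical Behavior

Define

$$p_c=1-\sqrt{\frac{2}{q^2+1}},\qquad \gamma=-\ln(4a^2)=2\ln\frac{q^2+1}{2q}, \tag{6}$$

so that $p<p_c$ is equivalent to $r>1$.

**Theorem 1.** *Fix $q\ge2$ and $x_0\ge1$, and let $T\to\infty$ with $L\ge2T$.*

1. *For fixed $p\ge p_c$, $I\to0$. For fixed $p<p_c$,*

$$I\to\mathcal I\!\left(\frac{q^2-r}{q^2-1}\,r^{-m}\right)>0 . \tag{7}$$

2. *If $\sqrt T\,(p-p_c)\to u\in\mathbb R$, then*

$$\sqrt T\,I\to F(u)=\frac{m(q^2-1)+1}{q\ln q}\left[\lambda+\frac1{J(\lambda)}\right]>0, \tag{8}$$

*where $\lambda=-2\sqrt{2(q^2+1)}\,u$ and $J(\lambda)=\int_0^\infty e^{\lambda v-v^2}dv$.*

3. *For fixed $p$, the free energy $f=-\lim T^{-1}\ln Z$ is*

$$f=\gamma\quad(p\ge p_c),\qquad f=\gamma-\ln\frac{(1+r)^2}{4r}\quad(p<p_c). \tag{9}$$

Equation (8) is the scaling form $I\sim T^{-\beta/\nu}F\big(T^{1/\nu}(p-p_c)\big)$ with $\nu=2$ and $\beta=1$. Accordingly, $F(u)$ grows linearly in $|u|$ as $u\to-\infty$, and the limit (7) vanishes linearly at $p_c$. The difference $\gamma-f$ vanishes as $(p_c-p)^2$. For $0<p<p_c$ the limit (7) is below 2, so the protection is partial. Since $p_c\to1$ as $q\to\infty$, the transition disappears in that limit.

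The proof, given in Appendix A, rests on a closed formula. Let $B_n=\binom{2T+1}{T-n}$, which vanishes for $n>T$, and define

$$G_n=[\zeta^{T-n}]\,\frac{(1+\zeta)^{2T+1}}{(1-r\zeta)(1-\epsilon\zeta)}=\sum_{i,j\ge0}r^i\epsilon^jB_{n+i+j}, \tag{10}$$

where $[\zeta^d]$ extracts the coefficient of $\zeta^d$. Then, for every $T$,

$$Z=a^{2T}(G_0-r\epsilon G_1),\qquad P=\frac{(1-r\epsilon)\,G_m}{G_0-r\epsilon G_1}. \tag{11}$$

### B. Comparison with the Earlier Values

The exponent $\nu$, the free energy above threshold and its quadratic singularity agree with Ref. [4]. The two differences can be traced as follows.

*The threshold.* In Appendix A of Ref. [4], an excursion that meets $2t-3$ gates is assigned $t$ timesteps, although it occupies $t-1$. The resummation also omits excursions that immediately follow one another. With these two points repaired, the criterion for criticality there becomes $s/(4a^2)+(1-s)/(2aq)=1$. Its solution $s=2/(q^2+1)$ agrees with Eq. (6). Thus $(1-p_c)^2$, rather than $1-p_c$, is of order $q^{-2}$.

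*The exponent $\beta$.* Reference [4] argues that $I\sim1/\ell_\perp$, and takes the localization length $\ell_\perp$ to be the square root of the mean duration of an excursion. However, the endpoint of the wall is more likely to lie in a long excursion than in a short one. Equation (7) shows that $\ell_\perp=2/\ln r$, which diverges as $(p_c-p)^{-1}$. With this length, the argument of Ref. [4] also gives $\beta=1$.

### C. Protection by Pre-Scrambling

Suppose that $t$ noiseless timesteps precede the $T$ noisy ones.

**Theorem 2.** *Fix $q$, $x_0$, $p$ and $k>0$. Let $t=\lceil k\ln T\rceil$ and $L\ge2(T+t)$. Then $2-I=O(T^{1-\gamma k})$, so the protection is asymptotically perfect for every $p$ if $\gamma k>1$. For $p<p_c$, the bound improves to $O(T^{-\gamma k})$. For $p>p_c$ and $\gamma k<1$, $I\to0$.*

*Proof.* Appendix B deduces from the closed formula that, for fixed $p$,

$$\frac Z{z_0}=O(T),\qquad \frac Z{z_0}=O(1)\ \ (p<p_c),\qquad \frac{z_n}Z=O\!\left(\frac{n+1}T\right)\ \ (p>p_c), \tag{12}$$

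with the last bound uniform in $n$.

In the Heisenberg picture the noiseless steps come last. Each fixes $W_0$ and multiplies the total weight descending from any other wall by $4a^2=e^{-\gamma}$. Hence $P\le e^{-\gamma t}Z/z_0$, which gives both upper bounds.

Now let $p>p_c$. The walls that enter the noiseless stage with $n<m+t$ have total weight $O(t^2/T)Z$, and this weight cannot grow. All other walls end at $n\ge m$, with total weight $(1-o(1))e^{-\gamma t}Z$. Thus $1-P=O(t^2e^{\gamma t}/T)$, which tends to zero if $\gamma k<1$. ∎

## IV. Loss of Information near Thermalization

We now remove the lower bound on $L$. Let $L\to\infty$ with $T/L\to\tau\in(0,\infty)$, and set

$$\sigma=\tau f(p)/\ln q .$$

The symbols $z_n$ and $Z$ still refer to the half-infinite chain. By Eqs. (9) and (12), both $z_0$ and $Z$ equal $q^{-\sigma L+o(L)}$.

**Theorem 3.** *Fix $q$, $x_0$ and $p$. If $\sigma<1$, then item 1 of Theorem 1 and Theorem 2 hold without their lower bounds on $L$. If $\sigma>1$, then $I\to0$ for any pre-scrambling depth.*

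Any annealed information that has survived is therefore lost discontinuously at $T/L=\ln q/f(p)$.

*Proof.* The rules (2) turn $W_0$ into a sum $\sum_xw_xW_x$ over weighted paths, and in the finite chain a path stops on reaching $x=L$. Since $2a\le1$ and $a(q+q^{-1})=1$, neither rule increases any of

$$\sum_xw_x,\qquad\sum_xq^{x}w_x,\qquad\sum_xq^{-x}w_x . \tag{13}$$

These exponential weights are familiar from noiseless circuits [7,15].

By the second sum, the paths that reach $L$ have total weight at most $q^{-L}$ on arrival. By the first, this bound persists if they are continued on the half-infinite chain. All other paths have the same weights in the two chains.

If $\sigma<1$, then $q^{-L}$ is exponentially smaller than the total weight in the half-infinite chain, which is at least $z_0$. The values of $P$ in the two chains are then exponentially close.

If $\sigma>1$, the paths avoiding $L$ have weight at most $Z=o(q^{-L})$. On the other hand, $\sum_xw_x\ge\langle\mathrm{Tr}\rho_A^2\rangle\ge q^{-L}$ in the finite chain. Almost all the weight thus lies at $x=L$, and $P\to1$. ∎

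## V. Coding at a Finite Rate

Let $R$ now consist of $K$ qudits, each maximally entangled with a different qudit of the chain, where $K/L\to C\in[0,1)$. We keep the definition (4) and the limit $T/L\to\tau$.

**Theorem 4.** *Fix $q$ and $p$. Suppose that the pre-scrambling depth satisfies $\gamma t\ge K\ln q+\delta L$ for some fixed $\delta>0$. Then*

$$
\begin{cases}
2K-I\to0,&\sigma<1-C,\\
I/L\to1+C-\sigma,&1-C\le\sigma\le1+C,\\
I\to0,&\sigma>1+C .
\end{cases}\tag{14}
$$

The hypothesis includes the choice $t=L$, $C=1/2$ of Ref. [4] for every $q\ge2$. At large $q$ and fixed $p<1$, $f\to-2\ln(1-p)$, and the conditions $\sigma=1\mp C$ reduce to the threshold formulas given there.

*Proof.* Walls that end strictly between $0$ and $L$ have total weight at most $e^{-\gamma t}Z$. Therefore

$$
\begin{aligned}
\langle\mathrm{Tr}\rho_{A\cup R}^2\rangle&=w_0+q^{-K}w_L+O(e^{-\gamma t}Z),\\
\langle\mathrm{Tr}\rho_A^2\rangle&=q^{-K}w_0+w_L+O(e^{-\gamma t}Z),
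\end{aligned}\tag{15}
$$

with $w_L\le q^{-L}$. These purities are at least $q^{-L-K}$ and $q^{-L}$ respectively, by dimension counting. By the third sum in Eq. (13), paths of the half-infinite chain that reach $L$ and end at $0$ weigh at most $q^{-2L}$. Hence $z_0-q^{-2L}\le w_0\le Z$.

Suppose that $\sigma\le1+C$. Then $\sigma<2$, so $w_0=q^{-\sigma L+o(L)}$ and the error terms are $o(q^{-K}w_0)$. Up to bounded factors, the purities are $\max(w_0,q^{-L-K})$ and $\max(q^{-K}w_0,q^{-L})$. This gives the middle line of Eq. (14). If $\sigma<1-C$, the terms containing $w_0$ dominate both purities, whose ratio is then $q^K(1+o(1))$.

If $\sigma>1+C$, then $Z=o(q^{-L-K})$. The terms containing $w_L$ must then dominate both purities, whose ratio is $q^{-K}(1+o(1))$. ∎

## VI. Summary and Discussion

The annealed coding transition is the point at which the geometric series $\sum_ir^i$ in Eq. (10) ceases to converge. At finite times the binomial coefficients cut this series off at $i\sim\sqrt T$, which explains both the width of the critical window and the form of the scaling function. The same formula controls pre-scrambling and the late-time thresholds.

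The argument uses only second moments of the gates, so it applies to any unitary 2-design. For the same reason, it does not determine the critical behavior of quenched averages. The conjecture of Ref. [4], that these are governed by the depinning of a directed polymer in a random medium, requires other methods.

## Appendix A: The Partition Function and the Proof of Theorem 1

**The closed formula.** Put $y_n=G_n-G_{n+1}$ for $n\ge-1$. Increasing $T$ by one multiplies the numerator in Eq. (10) by $(1+\zeta)^2$, and so replaces $y_n$ by $y_{n-1}+2y_n+y_{n+1}$. Clearing the denominator in Eq. (10) gives

$$y_{-1}-(r+\epsilon)y_0+r\epsilon y_1=B_{-1}-B_0=0 .$$

Thus $y_0$ is replaced by $(2+r+\epsilon)y_0+(1-r\epsilon)y_1$. It follows that

$$z_0=a^{2T}y_0,\qquad z_n=a^{2T}(1-r\epsilon)\,y_n\quad(n\ge1), \tag{A1}$$

because both sides evolve according to Eq. (3) and equal $\delta_{n0}$ at $T=0$. Summing over $n$ proves Eq. (11).

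**The first-order relation.** Let $g_n=G_n/B_0$ and

$$b_n=\frac{B_n}{B_0}=\prod_{j=1}^n\frac{T+1-j}{T+1+j}.$$

For $0\le v<1$, the function $\ln\frac{1-v}{1+v}$ is at most $-2v$, and it equals $-2v+O(v^3)$ near zero. Hence

$$0\le b_n\le e^{-n^2/(T+1)},\qquad b_n\to e^{-v^2}\ \text{ if }\ n/\sqrt T\to v . \tag{A2}$$

In particular, $b_n\to1$ for fixed $n$. Equation (10) now gives, for every fixed $n\ge0$,

$$g_n-r\,g_{n+1}=\sum_{j\ge0}\epsilon^jb_{n+j}\longrightarrow\frac1{1-\epsilon}. \tag{A3}$$

**Item 1.** If $r\ge1$, the terms of $g_n=\sum_{i,j}r^i\epsilon^jb_{n+i+j}$ are nonnegative and their limits have infinite sum. So $g_n\to\infty$, and Eq. (A3) gives $g_n/g_{n+1}\to r$. By Eq. (11),

$$P\to\frac{1-r\epsilon}{1-\epsilon}\,r^{-m}.$$

This limit equals 1 at $r=1$ and is smaller than 1 for $r>1$.

If $-1\le r<1$, every $g_n$ tends to $1/[(1-r)(1-\epsilon)]$, so $P\to1$. For $|r|<1$, this limit follows by dominated convergence. For $r=-1$, the $g_n$ are nonincreasing by Eq. (A1), so $g_n+g_{n+1}\le2g_n\le g_{n-1}+g_n$. Equation (A3) then gives the limit for $n\ge1$, and in turn for $n=0$.

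**Item 2.** Here $\sqrt T(r-1)\to\lambda$. For fixed $n$ and $j$, the Riemann sum $T^{-1/2}\sum_ir^ib_{n+i+j}$ tends to $J(\lambda)$, with the Gaussian bound (A2) providing domination uniformly in $j$. Summing against $\epsilon^j$ and using Eq. (A3), we obtain

$$\frac{g_n}{\sqrt T}\to\frac{J}{1-\epsilon},\qquad g_n-g_{n+1}\to\frac{\lambda J+1}{1-\epsilon}. \tag{A4}$$

Therefore

$$\sqrt T\,(1-P)=\frac{(g_0-g_1)+(1-r\epsilon)(g_1-g_m)}{(g_0-r\epsilon g_1)/\sqrt T}\to\left(m+\frac1{q^2-1}\right)\left(\lambda+\frac1J\right).$$

Multiplication by $-\mathcal I'(1)$ gives Eq. (8). The limit is positive because $\lambda J+1=\int_0^\infty2v\,e^{\lambda v-v^2}dv$.

**Item 3.** We have $Z=a^{2T}B_0(g_0-r\epsilon g_1)$ and $4^T/(T+1)\le B_0\le4^T$. For $r\le1$, the factor $g_0-r\epsilon g_1$ has a positive limit or grows as $\sqrt T$, so $e^{-f}=4a^2$.

For $r>1$, item 1 gives $Z\sim(1-\epsilon)a^{2T}G_0$, and $G_0$ is within a factor $1/(1-\epsilon)$ of $\sum_{i\ge0}r^iB_i$. Since $B_{-1-i}=B_i$, this last sum lies between one half and all of

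$$\sum_{i\in\mathbb Z}r^iB_i=r^{-T-1}(1+r)^{2T+1}.$$

Thus $e^{-f}=a^2(1+r)^2/r$. This completes the proof of Theorem 1. ∎

## Appendix B: Weights near the Boundary

We prove Eq. (12). For $p\le p_c$ it follows from Theorem 1 with $m=1$, where $1-P=z_0/Z$.

For $p>p_c$, Eq. (A1) shows that $z_n/Z$ and $g_n-g_{n+1}$ agree up to factors bounded above and below by positive constants. Moreover,

$$b_n-b_{n+1}=\frac{2(n+1)}{T+n+2}\,b_n .$$

If $|r|<1$, it follows that

$$T(g_n-g_{n+1})\le2\sum_{i,j}|r|^i\epsilon^j(n+i+j+1)=O(n+1).$$

By dominated convergence,

$$T(g_0-g_1)\to2\sum_{i,j}r^i\epsilon^j(i+j+1)=\frac{2(1-r\epsilon)}{(1-r)^2(1-\epsilon)^2}>0 .$$

If $r=-1$, a factor $1+\zeta$ cancels in Eq. (10), leaving

$$g_n-g_{n+1}=\sum_j\epsilon^j\,\frac{2(n+j)+1}{2T+1}\,b_{n+j}.$$

This is again $O((n+1)/T)$, and for $n=0$ it is at least $1/(2T+1)$.

## Appendix C: The Alternative Order of the Layers

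Suppose that each timestep begins with the gates on $(2,3),(4,5),\dots$. This layer commutes with the noise, and a final unitary layer does not affect the purities. The circuit is therefore equivalent to ours preceded by one such layer, which sends $W_{2n}$ to $a(W_{2n-1}+W_{2n+1})$ for $n\ge1$. For $L>2T$ we obtain

$$1-P=\frac{z_0+\sum_{n=1}^m\alpha_nz_n}{z_0+2a(Z-z_0)},$$

with constants $\alpha_n\in\{0,a,2a\}$ determined by $x_0$.

By Appendix A, each $z_n/Z$ converges for fixed $p$. The limits vanish for $p\ge p_c$, and that of $z_0/Z$ is positive for $p<p_c$. In the critical window, each $z_n/Z$ is asymptotic to a positive constant times $(\lambda+1/J)/\sqrt T$. Hence $p_c$, $f$, $\beta$ and $\nu$ are unchanged. Only the value of the positive limit in Eq. (7) and the prefactor in Eq. (8) depend on the order of the layers.
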